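# Exact Partial Conjunction p-values and Their Price in Power

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial conjunction hypothesis (PCH) states that fewer than $r$ of $m$ base hypotheses are false. Its standard tests are conservative. Liang, Zhang and Janson set the goal of a p-value that is uniform under every null configuration, and reached it approximately for small $m$. We study the cost of reaching it exactly, for independent base p-values that are uniform under their nulls.

For all $2\le r\le m$, every PCH p-value $p$ that is valid whatever the non-null densities can be replaced by a nonrandomized, exactly uniform p-value no larger than
$$p\,\Big\{C\Big(1+\frac{\log(1/p)}{r-1}\Big)\Big\}^{(r-1)/2},$$
with $C$ absolute. The proof is not constructive. The factor does not depend on $m$, and for odd $r$ it is the best such factor up to the value of $C$.

We then show that an exact test can detect a given alternative when the squared Hellinger distances from the base nulls sum to a large multiple of $r$. When they sum to a small multiple, the power of every exact test is within $e^{-cr}$ of its level. In the Gaussian model with $r\to\infty$ and $r/m\to0$, the squared minimax separation of exact tests is $(2+o(1))\sqrt{rm}$. Below this boundary there are alternatives at which Fisher's conservative p-value is exponentially small in $r$, while every exact p-value computed from the two-sided base p-values is asymptotically uniform.

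## 1 Introduction

### 1.1 Motivation

Partial conjunction tests ask whether an effect is present in several studies, along every link of a causal chain, or at many locations in a brain region (Benjamini and Heller, 2008). In the first two uses $m$ is usually small. In the last, where PCH tests give lower bounds on the number of active voxels, it can be very large (Rosenblatt et al., 2018).

The standard tests discard the $r-1$ most significant base p-values and combine the rest. Near the global null they can reject far less often than their nominal level, and they then have little power against nearby alternatives. For this reason Liang, Zhang and Janson (2022) take uniformity under every null configuration as their design objective. Their conditional PCH (cPCH) test comes close to it in the Gaussian model, with a level adjustment computed numerically for $m\le5$.

Two questions remain. Can the objective be met exactly, for general $r$ and $m$, without losing the evidence that a good conservative test finds? And does meeting it improve power against weak signals? We show that both answers are governed by one quantity: exactness costs on the order of $r$ units of log p-value.

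### 1.2 Problem Statement

Fix $2\le r\le m$ and write $d=r-1$. Study $i$ reports $X_i\in[0,1]$ with density $f_i$, independently across $i$. Its base null is $f_i\equiv1$. The PCH null $H_0^{r/m}$ is that at most $d$ of the $f_i$ differ from $1$. These $d$ densities are unrestricted.

**Definition 1.** A test $\varphi:[0,1]^m\to[0,1]$ is *valid* at level $\alpha$ if its expectation is at most $\alpha$ throughout $H_0^{r/m}$. It is *exact* at level $\alpha$ if its expectation equals $\alpha$ throughout $H_0^{r/m}$. A p-value $p$ is valid, or exact, if $1\{p\le\alpha\}$ is so at every level $\alpha$.

Exact tests are also called similar tests. The standard PCH p-values are valid. An example is Fisher's p-value $p_{\rm F}$, the upper tail probability of the Gamma$(m-d,1)$ distribution at $-\sum_{i=r}^m\log X_{(i)}$, where $X_{(1)}\le\dots\le X_{(m)}$.

In the *Gaussian model*, $T\sim\mathcal N(\theta,I_m)$ and the null space is $\Theta_0^{r/m}=\{\theta:\|\theta\|_0<r\}$. There $X_i$ is either $\Phi(T_i)$ or the two-sided p-value $2(1-\Phi(|T_i|))$.

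### 1.3 Existing Work on PCH Conservativeness

Exact tests have been studied mainly for $r=m=2$, one level at a time. Miles and Chambaz (2021) and van Garderen and van Giersbergen (2020) construct them when $1/\alpha$ is an integer, using regions like those of Berger (1989). Wang and Owen (2019) study admissibility among monotone PCH tests. Methods that correct conservativeness by pooling many PCHs, such as that of Liu and Lin (2026), do not apply to a single one. Perlman and Wu (1999) criticize the shape of similar rejection regions, and Andrews (2012) shows that similarity forces poor power in moment inequality problems. We know of no corresponding power theory for PCH testing.

For tests that need only control Type I error in the Gaussian model, Carpentier and Verzelen (2019) found the minimax separation from $\Theta_0^{r/m}$. For $d\le m/2$, its square has order $\sqrt m$ if $d\le\sqrt m$, and order $d/\log(1+d/\sqrt m)$ otherwise.

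Our proofs use ideas from other areas.

- An exact test is a bounded function with prescribed marginals. Gladkov, Kolesnikov and Zimin (2020) study such extension problems, and Gutmann et al. (1991) show how to replace a bounded function by a set with the same marginals.
- Duality with low-degree polynomials is standard for resilient functions and limited independence (Benjamini, Gurel-Gurevich and Peled, 2012; Dachman-Soled et al., 2014). Bun and Steinke (2014) combine it with weighted polynomial inequalities to obtain tail bounds of the right order.
- Our key inequality is an $L^1$ relative of global hypercontractivity (Keevash et al., 2024; Keller, Lifshitz and Marcus, 2023). Its proof uses a square function, following Bourgain (1980). Rzeszut (2019) gives related $L^1$ decompositions with constants depending on the degree.

### 1.4 Our Contributions

Theorem 1 makes every valid PCH p-value exact, at all levels at once, with a loss that does not depend on $m$. It also shows that the loss is optimal, up to the constant, for odd $r$. Theorem 2 identifies, up to absolute constants and in finite samples, the total signal that exact tests need against an arbitrary independent alternative. Theorem 3 gives the sharp constant in the Gaussian model when $1\ll r\ll m$. In that regime exactness can remove all the power that Fisher's conservative test has against weak signals (Corollary 1). Proofs are in the appendices.

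### 1.5 Notation

Without a subscript, $\mathbb P$ and $\mathbb E$ refer to independent uniform $X_i$. We write $X_S=(X_i)_{i\in S}$, and $\Phi$ is the standard normal distribution function. A function is *symmetric* if it is invariant under permutations of the studies. Relations between conditional expectations hold almost everywhere.

## 2 Making a PCH p-value Exact

### 2.1 Preliminaries

**Lemma 1.** A test $\varphi$ is valid at level $\alpha$ if and only if $\mathbb E[\varphi\mid X_S]\le\alpha$ for all $|S|\le d$. It is exact if and only if equality holds for all such $S$. In the Gaussian model, every test whose rejection probability is $\alpha$ throughout $\Theta_0^{r/m}$ is exact. In particular, every unbiased level-$\alpha$ test is exact.

*Proof.* If the non-null studies lie in $S$, the rejection probability is $\mathbb E\big[\mathbb E[\varphi\mid X_S]\prod_{i\in S}f_i(X_i)\big]$. This gives sufficiency. For necessity, take the $f_i$ uniform on intervals and apply Lebesgue's differentiation theorem. The Gaussian statement follows from completeness of $\{\mathcal N(\theta_S,I)\}$. An unbiased test has rejection probability $\alpha$ on $\Theta_0^{r/m}$, because its power is continuous and $\Theta_0^{r/m}$ has empty interior. ∎

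Thus assuming Gaussian non-null studies does not enlarge the class of exact tests.

### 2.2 Motivation and Intuition

Let $\mathcal Q$ be the linear span of the bounded functions that depend on at most $d$ coordinates. By Lemma 1, $\varphi$ is exact when $\varphi-\alpha$ is orthogonal to $\mathcal Q$. Suppose we want $\varphi=1$ on an event $A$. The excess on $A$ must be cancelled by a small perturbation outside $A$. By duality, this is possible if no member of $\mathcal Q$ has much of its $L^1$ mass on $A$. We therefore define
$$\kappa(A)=\sup_{Q\in\mathcal Q,\ \mathbb E|Q|>0}\frac{\mathbb E[\,|Q|\,1_A]}{\mathbb E|Q|}.$$
This set function is monotone and subadditive, and $\kappa(A)\ge\mathbb P(A)$.

Small probability does not imply small $\kappa$: any nonnull event determined by $X_1$ has $\kappa=1$. Validity rules out such events. Our main step shows that validity alone suffices to bound $\kappa$, uniformly in $m$.

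### 2.3 Formal Statement

**Theorem 1 (The cost of exactness).**

**(a)** Let $2\le r\le m$ and $C=10^6$. For every valid p-value $p$ there is an exact p-value $p^*$, a function of $X$ alone, such that
$$p^*\le p\,\Big\{C\Big(1+\frac{\log(1/p)}{d}\Big)\Big\}^{d/2}.$$
In particular, $p^*\le\sqrt p$ whenever $p\le e^{-17d}$. If $p$ is symmetric, $p^*$ can be chosen symmetric.

**(b)** Fix $r\ge3$, and let $\ell$ be the largest even integer not exceeding $d$. Suppose $G$ is nondecreasing and that, for every $m\ge r$, some exact, possibly randomized, p-value is at most $G(p_{\rm F})$. Then
$$G(\delta)\ge\delta\,\Big\{\frac13\Big(1+\frac{\log(1/\delta)}{\ell}\Big)\Big\}^{\ell/2}\qquad(0<\delta<1).$$

For odd $r$ we have $\ell=d$, so the bounds match up to the constant. For even $r$ their exponents differ by $1/2$. Part (a) requires no monotonicity, symmetry or other structure of $p$. Some validity assumption is needed, since $p^*\le G(p)$ forces $\min\{1,G(p)\}$ to be valid.

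## 3 The Power of Exact PCH Tests

### 3.1 Arbitrary Alternatives

For $f=(f_1,\dots,f_m)$, let
$$D(f)=\sum_{i=1}^m\int_0^1\frac{(f_i-1)^2}{f_i+1}.$$
This lies between $\sum_i\int(\sqrt{f_i}-1)^2$ and twice that sum.

**Theorem 2 (Signal needed by exact tests).** Let $2\le r\le m$ and $D=D(f)$.

**(a)** If $D\le r/16$, every exact level-$\alpha$ test satisfies
$$|\mathbb E_f\varphi-\alpha|\le(4eD/r)^{r/2}\le(e/4)^{r/2}.$$

**(b)** If $D\ge650\,r$, there is an exact p-value $p^*$, depending on $f$, with
$$\mathbb P_f\big(p^*\le e^{-D/76}\big)\ge1-e^{-D/11}.$$

The global null becomes testable when $D$ is of order $1$. So for identically distributed studies, an exact PCH test needs as much signal as a global null test that sees only about $m/r$ of them. Since $D\le2m$, part (b) concerns $r$ below a fixed fraction of $m$.

### 3.2 The Gaussian Detection Boundary

Let $\rho^2(\theta)$ be the sum of the $m-d$ smallest $\theta_i^2$. This is the squared Euclidean distance from $\theta$ to $\Theta_0^{r/m}$.

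**Theorem 3 (Sharp boundary).** In the Gaussian model, let $r\to\infty$ and $r/m\to0$, and fix $\epsilon\in(0,1)$. There is $c>0$ for which the following hold.

**(a)** For all large $m$ and every $\alpha\in(0,1)$, every exact level-$\alpha$ test $\varphi(T)$, and hence every unbiased one, satisfies
$$\inf\big\{\mathbb E_\theta\varphi:\ \rho^2(\theta)\ge(2-\epsilon)\sqrt{rm}\big\}\le\alpha+e^{-cr}.$$

**(b)** There are exact symmetric p-values $p^*$, functions of the two-sided base p-values alone, such that
$$\inf\big\{\mathbb P_\theta(p^*\le e^{-cr}):\ \rho^2(\theta)\ge(2+\epsilon)\sqrt{rm}\big\}\to1.$$

At $r\asymp\sqrt m$, the squared separation has order $m^{3/4}$ for exact tests and order $m^{1/2}$ for the tests of Carpentier and Verzelen (2019). Since $\theta_i^2$ is proportional to the sample size of study $i$, exactness multiplies the required sample size by a factor of order $m^{1/4}$. The standard test already exhibits a gap.

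**Corollary 1.** In the regime of Theorem 3, fix $b\in(0,2)$ and let $\theta_i^2=b\sqrt{r/m}$ for all $i$. Use the two-sided base p-values. For some $c>0$, we have $\mathbb P_\theta(p_{\rm F}\le e^{-cr})\to1$, whereas for all large $m$ every exact p-value $p^*$ satisfies
$$\sup_\alpha|\mathbb P_\theta(p^*\le\alpha)-\alpha|\le e^{-cr}.$$

In particular, the exponent in the threshold $e^{-17d}$ of Theorem 1(a) has the right order.

### 3.3 Scope

Our positive results are existence theorems with unoptimized constants, and we do not propose them as procedures for small $m$. Our negative results concern exact tests. They do not apply to the cPCH test, which is only approximately exact. They do show that, when $r$ is large and $r/m$ is small, approximate exactness cannot be upgraded to exactness without a loss of power.

## Appendix A. Proof of Theorem 1

Part (a) follows from two lemmas, proved in Appendix D.

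**Lemma 2.** Let $0<\delta\le1$. If $\mathbb P(A\mid X_S)\le\delta$ for all $|S|\le d$, then
$$\kappa(A)\le K(\delta):=\delta\,\Big\{10^4\Big(1+\frac{\log(1/\delta)}d\Big)\Big\}^{d/2}.$$

**Lemma 3.** Let $\Gamma:[0,1]^m\to[0,1]$ be measurable, with $\kappa(\{\Gamma\le u\})\le u$ for all $u\in(0,1)$. Then there is a nonrandomized exact p-value $p^*\le8\Gamma$. If $\Gamma$ is symmetric, $p^*$ can be chosen symmetric.

**Part (a).** Set $K(0)=0$. Then $K$ is continuous and strictly increasing on $[0,1]$, as one sees by differentiating $\log K$. By Lemmas 1 and 2, the function $\Gamma=\min\{1,K(p)\}$ satisfies the hypothesis of Lemma 3. Hence $p^*\le8K(p)$, and $8\le64^{d/2}$ gives the stated bound.

Since $\log\{10^6(1+x)\}\le x$ for $x\ge17$, we obtain $p^*\le\sqrt p$ when $p\le e^{-17d}$. For the same reason,
$$K(\delta)\le\sqrt\delta\qquad\text{for }\delta\le e^{-17d}.\tag{1}$$

**Part (b).** Let $Z=m^{-1/2}\sum_i(-\log X_i-1)$. The test that rejects when the exact p-value is at most $G(\delta)$ is exact at level $\min\{1,G(\delta)\}$. It rejects on $\{p_{\rm F}\le\delta\}$. For $j\in\{0,\ell\}$, the function $Z^j$ is nonnegative and is a sum of integrable functions of at most $d$ coordinates. Lemma 1 therefore gives
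$$G(\delta)\,\mathbb EZ^j\ge\mathbb E\big[Z^j1\{p_{\rm F}\le\delta\}\big].$$

Let $m\to\infty$ with $r$ fixed. Then $Z$ converges to a standard normal variable, with all moments. The $d$ discarded terms of Fisher's statistic are $O_P(\log m)$, so $p_{\rm F}-(1-\Phi(Z))\to0$ in probability. Taking $j=0$ gives $G(\delta)\ge\delta$. This proves the claim when $L:=\log(1/\delta)<4$, since then $1+L/\ell<3$.

Suppose $L\ge4$ and put $z=\Phi^{-1}(1-\delta)$. For $x\ge2$, Mills' inequality gives $1-\Phi(x)\ge x\Phi'(x)/(1+x^2)\ge e^{-x^2}$. Hence $z\ge\sqrt L$. Taking $j=\ell$ gives
$$G(\delta)\ge\frac{\delta z^\ell}{(\ell-1)!!}\ge\delta\,(L/\ell)^{\ell/2}.$$
Finally, $\max\{1,L/\ell\}\ge(1+L/\ell)/2$. ∎

## Appendix B. Proof of Theorem 2

**Part (a).** Assume $D>0$ and put $h_i=f_i-1$. For $z\in\mathbb C$, define
$$\beta(z)=\mathbb E\Big[(\varphi-\alpha)\prod_{i=1}^m\big(1+zh_i(X_i)\big)\Big].$$
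Then $\beta(1)=\mathbb E_f\varphi-\alpha$. By Lemma 1, the coefficients of $1,z,\dots,z^{r-1}$ vanish. Thus
$$\beta(z)/z^r\text{ is a polynomial},\qquad|\beta(z)|\le\prod_i\mathbb E|1+zh_i|.\tag{2}$$

For complex $w$ we have $|1+w|-1-\operatorname{Re}w\le\min\{|w|^2/2,\,2|w|\}$. Let $|z|=R\ge2$. Using $\mathbb Eh_i=0$, and treating $h_i\le2$ and $h_i>2$ separately, we get
$$\mathbb E|1+zh_i|\le1+2R^2\,\mathbb E\frac{h_i^2}{2+h_i}.$$
The maximum principle gives $|\beta(1)|\le R^{-r}e^{2R^2D}$. Choose $R^2=r/(4D)\ge4$.

**Part (b).** Let $g_i=(f_i-1)/(f_i+1)$, so that $|g_i|\le1$. Both $\mathbb E_fg_i-\mathbb Eg_i$ and $\mathbb E_fg_i^2+\mathbb Eg_i^2$ equal the $i$th summand of $D$. Set
$$A=\Big\{\sum_i\big(g_i(X_i)-\mathbb Eg_i\big)\ge D/2\Big\}.$$
Any $d$ coordinates contribute at most $2d\le D/4$ to this sum. Apply Bernstein's inequality, with centered summands bounded by $2$ and total variance at most $D$. For $|S|\le d$ it gives
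$$\mathbb P(A\mid X_S)\le e^{-3D/112}\le e^{-D/38},\qquad\mathbb P_f(A^c)\le e^{-3D/32}\le e^{-D/11}.$$
So the p-value equal to $e^{-D/38}$ on $A$ and $1$ elsewhere is valid. Since $D/38\ge17d$, Theorem 1(a) gives $p^*\le e^{-D/76}$ on $A$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

Write $s=\sqrt{rm}$. We use the following fact twice. Suppose that at most $m$ nonnegative variables $Y_i$ have uniformly bounded $\mathbb Ee^{Y_i/4}$. Then the sum of the $d$ largest has mean
$$O\big(r\log(em/r)\big)=o(s).\tag{3}$$
Indeed, pad the list with zeros to length $m$, and let $\bar Y$ be the average of the $r$ largest. By convexity, $\mathbb Ee^{\bar Y/4}\le r^{-1}\sum_i\mathbb Ee^{Y_i/4}=O(m/r)$. Jensen's inequality gives (3).

### C.1 Proof of Theorem 3(a)

Fix $b\in(0,2)$ and let $a^2=b\sqrt{r/m}$. Give the $\theta_i$ independent, equally likely values $\pm a$. Each $T_i$ then has likelihood ratio $1+h$ with respect to $\mathcal N(0,1)$, where
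$$h(t)=e^{-a^2/2}\cosh(at)-1.$$
Define $\beta$ as in Appendix B, so that $\beta(1)$ is the average power minus $\alpha$. With $\omega=b^2/4<1$,
$$\lambda:=m\,\mathbb Eh^2=m(\cosh a^2-1)=(2\omega+o(1))\,r.$$
For $a\le1$ we have $|h(t)|\le a^2(1+t^2)e^{|t|}$. Hence $m\,\mathbb E|h|^3=O(ma^6)=o(r)$.

For all complex $w$, and an absolute constant $C'$,
$$|1+w|\le1+\operatorname{Re}w+\tfrac12(\operatorname{Im}w)^2+C'|w|^3.$$
This is Taylor's theorem for $|w|\le1/2$, and is immediate otherwise. On the circle $|z|=R:=\omega^{-1/2}$, (2) now gives $|\beta(z)|\le\exp\{\lambda(\operatorname{Im}z)^2/2+o(r)\}$. Therefore
$$|\beta(z)e^{\lambda z^2/4}|\le\exp\{\lambda R^2/4+o(r)\}.$$
Applying the maximum principle to the entire function $\beta(z)e^{\lambda z^2/4}z^{-r}$ yields
$$|\beta(1)|\le\exp\Big\{\frac r2\big(1-\omega+\log\omega\big)+o(r)\Big\},\tag{4}$$
uniformly in $\alpha$ and $\varphi$. The coefficient $1-\omega+\log\omega$ is negative.

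Take $b=2-\epsilon/2$. For large $m$, every sign pattern has $\rho^2(\theta)=(m-d)a^2\ge(2-\epsilon)s$. At least one of them has power no larger than the average. ∎

### C.2 Proof of Theorem 3(b)

Let the $X_i$ be the two-sided p-values. The sharp constant comes from the following lemma, proved in Appendix D.

**Lemma 4.** Let $r\to\infty$ and $r/m\to0$. Fix $\eta>0$ and a nonzero $v\in\mathbb Z^J$ with $\sum_av_a=0$. Put $\sigma^2=J^{-1}\sum_av_a^2$, and let $g$ equal $v_a/\sigma$ on the $a$th of $J$ equal subintervals of $[0,1]$. Let $Z=m^{-1/2}\sum_ig(X_i)$. Then, for some $c>0$ and all large $m$,
$$\kappa\big(\{Z\ge(1+\eta)\sqrt{2r}\}\big)\le e^{-cr}.$$

We build one event for large coordinates and one for bounded coordinates.

**Large coordinates.** For $M\ge20$, put
$$u(t)=(|t|-M/2)_+,\qquad\mu_M=\mathbb Eu(T_1)^2\le1,\qquad\nu_M=\mathbb E\big[u(T_1)^4e^{u(T_1)^2/4}\big].$$
By dominated convergence, $\nu_M\to0$ as $M\to\infty$. Fix $M$ with $(360/\epsilon)^2\nu_M\le1$.

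For a set $I$ of studies, let $W_I$ be the sum of $u(T_i)^2$ over $I$ after its $d$ largest terms are dropped. Write $W$ for this sum over all studies, and set
$$A_1=\{W\ge m\mu_M+\epsilon s/20\}.$$
If $|S|\le d$, then $W\le\sum_{i\notin S}u(T_i)^2$. For $0<t\le1/4$ we have $\mathbb Ee^{tu(T_1)^2}\le\exp(t\mu_M+t^2\nu_M)$. Chernoff's bound with $t=(360/\epsilon)\sqrt{r/m}$ gives, for large $m$,
$$\mathbb P(A_1\mid X_S)\le\exp(t^2m\nu_M-t\epsilon s/20)\le e^{-17r}.$$
By Lemma 2 and (1), $\kappa(A_1)\le e^{-17r/2}$.

**Bounded coordinates.** As a function of $X_1$, the variable $g^*=(T_1^2-1)/\sqrt2$ is decreasing, with null mean $0$ and variance $1$. It can be approximated arbitrarily well in $L^2$ by a nonincreasing $g$ of the form in Lemma 4. To do so, average over the subintervals, round to rationals preserving order, center, and rescale.

Let $\gamma(t)$ be the mean of $g(X_1)$ when $\theta_1=t$. It is nondecreasing in $|t|$. By Cauchy–Schwarz,
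$$|\gamma(t)-t^2/\sqrt2|\le\|g-g^*\|_2\,(\cosh t^2-1)^{1/2}.$$
On $|t|\le M$ the last factor is at most a constant times $t^2$. We may therefore fix $g$ so that
$$\gamma(t)\ge(1-\epsilon/20)\min\{t^2,M^2\}/\sqrt2\qquad\text{for all }t.$$

Set $A_2=\{Z\ge(1+\epsilon/8)\sqrt{2r}\}$. By Lemma 4 and subadditivity, $\kappa(A_1\cup A_2)\le e^{-c'r}$ for some $c'>0$. Apply Lemma 3 with $\Gamma=e^{-c'r}$ on $A_1\cup A_2$ and $\Gamma=1$ elsewhere. This gives an exact symmetric $p^*$ that is at most $8e^{-c'r}$ on $A_1\cup A_2$.

**Power.** Suppose $\rho^2(\theta)\ge(2+\epsilon)s$. Let $I=\{i:|\theta_i|>M\}$, and let $B$ be the sum of $\theta_i^2$ over $I$ after its $d$ largest terms are dropped. Since $\rho^2(\theta)\le B+\sum_{i\notin I}\theta_i^2$, one of the following cases holds. All estimates below are uniform in $\theta$.

*Case 1: $\sum_i\min\{\theta_i^2,M^2\}\ge(2+\epsilon/2)s$.* Then
$$\mathbb E_\theta Z\ge(1-\epsilon/20)(1+\epsilon/4)\sqrt{2r}\ge(1+3\epsilon/16)\sqrt{2r}.$$
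Since $\operatorname{Var}_\theta Z\le\|g\|_\infty^2$, Chebyshev's inequality gives $\mathbb P_\theta(A_2)\to1$.

*Case 2: $B\ge\epsilon s/2$.* For large $m$ we have $|I|\le d+B/M^2\le B/200$. So $\|(T-\theta)_I\|^2\le B/100$ with probability tending to one.

The quantity $\sqrt{W_I}$ is the distance from $(u(T_i))_{i\in I}$ to the $d$-sparse vectors. The function $u$ is $1$-Lipschitz, and $u(\theta_i)\ge|\theta_i|/2$ on $I$. Hence, with probability tending to one,
$$\sqrt{W_I}\ge\sqrt B/2-\|(T-\theta)_I\|\ge0.4\sqrt B.$$

Next, $W_{I^c}$ is stochastically at least as large as it is under $\theta=0$. By Chebyshev's inequality and (3),
$$W_{I^c}\ge(m-|I|)\mu_M-o_P(s).$$
Since $W\ge W_I+W_{I^c}$, we obtain $W-m\mu_M\ge0.15B>\epsilon s/20$ with probability tending to one. Thus $\mathbb P_\theta(A_1)\to1$. ∎

### C.3 Proof of Corollary 1

The law of the two-sided p-values does not depend on the signs of the $\theta_i$. So (4), applied to each test $1\{p^*\le\alpha\}$, proves the claim about exact p-values.

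For Fisher's p-value, let $Y_i=-\log X_i$ and $a^2=b\sqrt{r/m}$. Expanding the likelihood ratio gives
$$\mathbb E_\theta Y_i=1+c_1a^2+O(a^4),\qquad c_1=\tfrac12\operatorname{Cov}(Y_1,T_1^2)>0.$$
The covariance is taken under the null. It is positive because both variables increase strictly with $|T_1|$.

By Cauchy–Schwarz, $\mathbb E_\theta e^{Y_i/4}\le(2\cosh a^2)^{1/2}$. Chebyshev's inequality and (3) then show that Fisher's statistic equals $m+c_1bs+o_P(s)$. A Gamma$(k,1)$ variable exceeds $k+t$ with probability at most $\exp\{-t^2/(2(k+t))\}$. Take $k=m-d$ and $t=c_1bs/2$. ∎

## Appendix D. Lemmas for Proving Theorems 1 and 3

### D.1 Proof of Lemma 2

We use two inequalities for a polynomial $F$ of degree at most $d$ in independent uniform signs (O'Donnell, 2014, Theorems 9.21 and 9.22):
$$\|F\|_q\le(q-1)^{d/2}\|F\|_2\quad(q\ge2),\qquad\|F\|_2\le e^d\|F\|_1.\tag{5}$$

Let $\psi=1_A(X)$ and $L=\log(1/\delta)$. Take $Q\in\mathcal Q$, with Hoeffding decomposition $Q=\sum_{|S|\le d}Q_S$. Each $Q_S$ is bounded, depends only on the coordinates in $S$, and integrates to zero in each of them.

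Let $X'$ be an independent copy of $X$, and put $Y_i=(X_i,X_i')$. Write $X^I$ for $X$ with its coordinates in $I$ replaced by those of $X'$. Define
$$q_S=\sum_{I\subseteq S}(-1)^{|I|}Q_S(X^I),\qquad\widetilde Q=\sum_Sq_S,\qquad V=\Big(\sum_Sq_S^2\Big)^{1/2}.$$
Then $\mathbb E[\widetilde Q\mid X]=Q(X)$.

For $\xi\in\{\pm1\}^m$, swap $X_i$ and $X_i'$ whenever $\xi_i=-1$. This preserves the joint law and the value of $V$. It turns $\widetilde Q$ into
$$F(\xi)=\sum_Sq_S\prod_{i\in S}\xi_i,$$
whose $L^2$ norm over uniform $\xi$ is $V$.

**Step 1: $\mathbb EV\le(6e)^d\,\mathbb E|Q|$.** For $x\in[0,1/2]$, form a vector $U$ as follows. Independently for each $i$, let $U_i$ be $X_i$ with probability $x$, be $X_i'$ with probability $1-2x$, and otherwise be a fresh uniform variable. Then
$$R(x):=\mathbb E[Q(U)\mid X,X']=\sum_S\sum_{I\subseteq S}x^{|S|-|I|}(1-2x)^{|I|}Q_S(X^I).$$
The vector $U$ is uniform, so $\mathbb E|R(x)|\le\mathbb E|Q|$ on $[0,1/2]$. The right side of the display is a polynomial in $x$ of degree at most $d$, and its value at $x=1$ is $\widetilde Q$.

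By Chebyshev's extremal inequality, a real polynomial of degree at most $d$ that is bounded by $1$ on $[0,1/2]$ is at most $(3+2\sqrt2)^d<6^d$ at $1$. Applied to $\mathbb E[R(x)\operatorname{sign}\widetilde Q]$, this gives $\mathbb E|\widetilde Q|\le6^d\,\mathbb E|Q|$. The second inequality in (5) gives $\mathbb EV\le e^d\,\mathbb E|\widetilde Q|$.

**Step 2: reduction to $V$.** Let $q=2+2L/d$ and $\Lambda=\{e(q-1)\}^{d/2}$. The first inequality in (5) gives, when $V>0$,
$$\mathbb E_\xi\big[|F|\,1\{|F|>\Lambda V\}\big]\le\frac{\mathbb E_\xi|F|^q}{(\Lambda V)^{q-1}}\le\Lambda Ve^{-qd/2}\le\delta\Lambda V.$$
By Jensen's inequality and invariance under swaps,
$$\mathbb E[\psi|Q|]\le\mathbb E[\psi|\widetilde Q|]\le\Lambda\big(\mathbb E[\psi V]+\delta\,\mathbb EV\big).\tag{6}$$

**Step 3: $\mathbb E[\psi V]\le2^{d/2}\delta\,\mathbb EV$.** Put $a_S=q_S^2$, a function of $Y_S$. We may assume that $V^2=\sum_Sa_S$ is bounded away from zero: add a constant to $a_\varnothing$ and let it decrease to zero at the end. Define
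$$u_S=\delta^{-1}\mathbb E[\psi/V\mid Y_S],\qquad b_S=\delta^{-1}\mathbb E[\psi a_S/V^2\mid Y_S],$$
$$N_1=\sum_Sa_Su_S,\qquad N_2=\sum_Sb_S.$$
Then $\mathbb EN_1=\delta^{-1}\mathbb E[\psi V]$.

We have $\mathbb E[\psi\mid Y_S]=\mathbb P(A\mid X_S)\le\delta$. Conditional Cauchy–Schwarz therefore gives $a_Su_S^2\le b_S$. Cauchy–Schwarz over $S$ then gives $N_1\le V\sqrt{N_2}$.

Fix $|S|\le d$. By independence, $\mathbb E[b_{S'}\mid Y_S]=\mathbb E[b_{S'}\mid Y_{S\cap S'}]$. Grouping the terms by $I=S\cap S'$,
$$\mathbb E[N_2\mid Y_S]=\sum_{I\subseteq S}\delta^{-1}\,\mathbb E\Big[\psi\sum_{S':\,S'\cap S=I}\frac{a_{S'}}{V^2}\ \Big|\ Y_I\Big]\le2^d.$$
Each $a_Su_S$ is a function of $Y_S$, so $\mathbb E[N_1N_2]\le2^d\,\mathbb EN_1$.

From $N_1\le V\sqrt{N_2}$ we get $N_1\le(N_1N_2)^{1/3}V^{2/3}$. Hölder's inequality now gives
$$\mathbb EN_1\le(2^d\,\mathbb EN_1)^{1/3}(\mathbb EV)^{2/3}.$$
Thus $\mathbb EN_1\le2^{d/2}\,\mathbb EV$, as claimed.

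Combining Steps 1 and 3 with (6),
$$\kappa(A)\le\delta\,\{e(1+2L/d)\}^{d/2}(1+2^{d/2})(6e)^d\le\delta\,\big\{72e^3(1+\sqrt2)^2(1+L/d)\big\}^{d/2}.$$
The numerical constant is less than $10^4$. ∎

### D.2 Proof of Lemma 3

**Step 1: nested exact tests.** For $j\ge1$, put $\alpha_j=2^{-j}$ and $A_j=\{\Gamma\le\alpha_j/4\}$. Then $\kappa(A_j)\le\alpha_j/4$. For $Q\in\mathcal Q$,
$$(1-\alpha_j)\,|\mathbb E[Q1_{A_j}]|\le\frac{(1-\alpha_j)\,\alpha_j/4}{1-\alpha_j/4}\,\mathbb E[|Q|1_{A_j^c}]\le\frac{\alpha_j}4\,\mathbb E[|Q|1_{A_j^c}].$$
By the Hahn–Banach theorem in $L^1(A_j^c)$, there is a function $b_j$ with $|b_j|\le\alpha_j/4$ such that
$$\mathbb E[Qb_j1_{A_j^c}]=-(1-\alpha_j)\,\mathbb E[Q1_{A_j}]\qquad\text{for all }Q\in\mathcal Q.$$
Hence $\varphi_j=1_{A_j}+(\alpha_j+b_j)1_{A_j^c}$ is an exact test of level $\alpha_j$.

On $A_j$ we have $\varphi_j=1$. Outside $A_j$,
$$\varphi_{j+1}\le5\alpha_j/8<3\alpha_j/4\le\varphi_j.$$
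So the tests decrease in $j$, and they tend to zero almost everywhere. Put $\varphi_0=1$ and $\chi_j=\varphi_j-\varphi_{j+1}$ for $j\ge0$. These functions are nonnegative and sum to one. They satisfy $\mathbb E[\chi_j\mid X_S]=2^{-j-1}$ for $|S|\le d$. On $A_j$, we have $\chi_i=0$ for all $i<j$.

**Step 2: removing randomization.** This is an extreme point argument of the kind used by Gutmann et al. (1991). We claim that if nonnegative functions $\chi_j$ sum to an indicator $1_E$, then $E$ has a partition into sets $E_j\subseteq\{\chi_j>0\}$ with
$$\mathbb P(E_j\mid X_S)=\mathbb E[\chi_j\mid X_S]\qquad(|S|\le d).$$

Consider all sequences $(\chi_j')$ with $0\le\chi_j'\le1\{\chi_j>0\}$ and $\sum_j\chi_j'\le1$ that have the required conditional expectations. Taking expectations shows that each such sequence sums to $1_E$. The sequences form a nonempty convex set, compact in the product of the weak-star topologies. By the Krein–Milman theorem it has an extreme point.

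Suppose the extreme point does not consist of indicators. Then two of its entries are at least some $t>0$ on a set $E'$ of positive measure. Write $\mathbf 1_I\in\{0,1\}^m$ for the indicator vector of $I$. By continuity of translation in $L^1$, for small $h>0$ the set
$$\{x:\ x+h\mathbf 1_I\in E'\text{ for all }I\subseteq\{1,\dots,m\}\}$$
has positive measure. Choose a subset $E''$ of positive measure and diameter less than $h$, and put
$$w=\sum_I(-1)^{|I|}\,1_{E''+h\mathbf 1_I}.$$
This function is nonzero, bounded by one and supported in $E'$. It integrates to zero along every coordinate, so $\mathbb E[w\mid X_S]=0$ for $|S|\le d<m$. Adding $\pm tw$ to one entry and subtracting it from the other contradicts extremality. This proves the claim.

**Step 3: the p-value.** Apply the claim to the $\chi_j$ of Step 1, obtaining sets $E_j$. Applied to $(1_E/2,1_E/2)$, the claim also splits any set into two halves with equal conditional probabilities. Halve each $E_j$ repeatedly, and read the successive halves as binary digits of a function $U$. Then
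$$\mathbb P(E_j,\ U\le u\mid X_S)=2^{-j-1}u\qquad(0\le u\le1,\ |S|\le d).$$

Set $p^*=2^{-j-1}(1+U)$ on $E_j$. It is uniform given each $X_S$, so it is exact by Lemma 1. On $A_j$ it is at most $2^{-j}$. Hence $p^*\le8\Gamma$ almost everywhere, and everywhere after we set $p^*=0$ on a null set.

If $\Gamma$ is symmetric, average $b_j$ over permutations and use only symmetric functions in Step 2. There, take $E'$ inside $\{x_1<\dots<x_m\}$ and sum $w$ over permutations. ∎

### D.3 Proof of Lemma 4

The idea is to recover a member of $\mathcal Q$ at large $Z$ by polynomial interpolation from smaller values of $Z$. The number $\sqrt{2r}$ arises as the edge of the region where weighted polynomials of degree $r$ can concentrate (Mhaskar and Saff, 1984).

**Step 1: a bound at Hermite nodes.** Let $y_1<\dots<y_r$ be the zeros of the Hermite polynomial $H_r$ for the weight $e^{-y^2}$, and put $y_*=\sqrt{2r+1}$. The function $w=H_re^{-y^2/2}$ solves $w''=(y^2-y_*^2)w$. Its zeros lie in $(-y_*,y_*)$ and are at least $\pi/y_*$ apart (Szegő, 1975, Chapter 6). Let $L_i$ be the Lagrange basis polynomials at these nodes. We claim that
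$$|L_i(y)|\,e^{(y_i^2-y^2)/2}\le e^{-(y-y_*)^2/2}\qquad(y\ge y_*).\tag{7}$$

We first recall an argument of Stieltjes. Hermite's equation gives $\sum_{l\ne i}(y_i-y_l)^{-1}=y_i$. So the zeros are a critical point of
$$\sum_{i<l}\log|x_i-x_l|-\sum_ix_i^2/2.$$
This function is symmetric, and strictly concave on the ordered chamber, so the zeros maximize it. Replacing $y_i$ by $y$ shows that the left side of (7) is at most one for every real $y$.

On $[y_*,\infty)$, the logarithm of the left side has second derivative at most $-1$. Its first derivative at $y_*$ is at most $w'(y_*)/w(y_*)$. This ratio is nonpositive, because on $[y_*,\infty)$ the function $w$ is positive, convex and tends to zero. Integrating twice proves (7).

**Step 2: typical counts.** Call the $J$ subintervals cells, and let $N_a$ count the observations in cell $a$. Let
$$A_0=\{\max_a|N_a-m/J|>4\sqrt{rm}\}.$$
For $|S|\le d$ and large $m$, Hoeffding's inequality gives
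$$\mathbb P(A_0\mid X_S)\le2J\exp\{-2(4\sqrt{rm}-r)^2/m\}\le e^{-17r}.$$
So $\kappa(A_0)\le e^{-17r/2}$, by Lemma 2 and (1).

Outside $A_0$ we have $Z=O(\sqrt r)$. The rest of our event is therefore covered by $O(\sqrt r)$ windows
$$A_\mu=A_0^c\cap\{\mu\le Z<\mu+1\},\qquad(1+\eta)\sqrt{2r}\le\mu=O(\sqrt r).$$
Each window is determined by $N$. The estimates below are uniform over the windows.

**Step 3: moving observations between cells.** Fix integers $w_{ab}\ge0$, indexed by the pairs with $v_a>0>v_b$, such that $\sum_bw_{ab}=v_a$ and $\sum_aw_{ab}=-v_b$. Let $x\in A_\mu$ have count vector $n$, and let $j$ be an integer with $0\le j=O(\sqrt{rm})$.

In each cell $a$ with $v_a>0$, choose uniformly at random disjoint sets of $jw_{ab}$ observations, one set for each $b$. This is possible for large $m$. Redraw the chosen observations independently and uniformly in their destination cells $b$, and call the result $x^{(j)}$.

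If $x$ has the null law given $N=n$, then $x^{(j)}$ has the null law given $N=n-jv$. Indeed, its cell labels are exchangeable, and its positions within cells are conditionally independent and uniform.

For $Q\in\mathcal Q$ and fixed $x$, the mean of $Q(x^{(j)})$ is a polynomial in $j$ of degree at most $d$. To see this, let $Q$ depend on a set $S$ with $|S|\le d$. Specify, for each member of $S$, whether it moves and to which cell. Suppose $k_{ab}$ members move from $a$ to $b$, and $k_a$ members stay in $a$. In falling factorial notation, this pattern has probability
$$\prod_{a:\,v_a>0}\frac{(n_a-jv_a)_{k_a}\prod_b(jw_{ab})_{k_{ab}}}{(n_a)_{k_a+\sum_bk_{ab}}},$$
a polynomial in $j$ of degree at most $|S|$. Given the pattern, the law of $x_S^{(j)}$ does not depend on $j$.

Choose $r=d+1$ distinct integers $j_1,\dots,j_r$ of this size, depending only on $\mu$. Let $\ell_i=\prod_{l\ne i}j_l/(j_l-j_i)$. Interpolation at $j=0$ expresses $Q(x)$ as $\sum_i\ell_i$ times the mean of $Q(x^{(j_i)})$. Hence
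$$\mathbb E\big[|Q|\mid N=n\big]\le\sum_i|\ell_i|\,\mathbb E\big[|Q|\mid N=n-j_iv\big].$$
Multiply by $\mathbb P(N=n)$ and sum over the count vectors of $A_\mu$. Each map $n\mapsto n-j_iv$ is injective, so
$$\kappa(A_\mu)\le\sum_i|\ell_i|\,\max_n\frac{\mathbb P(N=n)}{\mathbb P(N=n-j_iv)},\tag{8}$$
where the maximum runs over those count vectors.

**Step 4: choosing the nodes.** Put $t_i=j_iJ\sigma/\sqrt m$, and choose the integer $j_i$ so that $t_i$ is nearest to $\mu-y_i$. Then $t_i=\mu-y_i+O(m^{-1/2})$. By Step 1, the $j_i$ are positive and distinct for large $m$, and they are $O(\sqrt{rm})$.

Rounding changes each of the $2d$ factors in $|\ell_i|=\prod_{l\ne i}t_l/|t_l-t_i|$ by a factor $1+O(\sqrt{r/m})$. Thus
$$|\ell_i|=e^{o(r)}|L_i(\mu)|.$$

For count vectors with $\max_a|n_a-m/J|=O(\sqrt{rm})$, Stirling's formula gives
$$\log\mathbb P(N=n)=c_m-\frac J{2m}\sum_a(n_a-m/J)^2+o(r),$$
with $c_m$ independent of $n$. The cubic error here is $O(r\sqrt{r/m})$. Since $\sum_av_an_a=\sigma\sqrt m\,Z$ and $Z=\mu+O(1)$ on the window,
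$$\log\frac{\mathbb P(N=n)}{\mathbb P(N=n-j_iv)}=-t_iZ+\frac{t_i^2}2+o(r)=\frac{y_i^2-\mu^2}2+o(r).$$

Substituting into (8) and using (7),
$$\kappa(A_\mu)\le r\exp\{-(\mu-y_*)^2/2+o(r)\}\le\exp\{-\eta^2r+o(r)\}.$$
Summing over the $O(\sqrt r)$ windows and adding $\kappa(A_0)$ completes the proof. ∎
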